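# Periodic Linear Learning Without a Plant Model: Shortest P-Type Gain Cycles and the Role of the Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether one linear learning law with iteration-periodic gains can serve every unknown full-row-rank $p\times m$ data transfer matrix, and how long its period must be. We characterize the periodic P-type laws that are robustly $k$-stable for each such plant at all sufficiently small step sizes. Their shortest period is exactly $pm+1$. For $p\ge2$, the step size cannot be fixed from a bound on the plant norm: every periodic P-type law fails on some full-row-rank plants of arbitrarily small norm. An observer removes this obstacle. Given only a norm bound, an observer-based law of period $pm+1$ is robustly $k$-superstable for all full-row-rank plants within the bound. Among periodic laws that consist of a stable observer and two integrators and serve all these plants, its disturbance gain has the least order of growth as the plant is scaled to zero. No shorter period attains that order.

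**Index Terms**—Data-driven learning, iterative learning control, model-free system, periodic feedback, robust stability.

## I. Introduction

Data-driven learning improves an input by using the errors of earlier iterations. Its best-known form is iterative learning control (ILC) [2]. Meng [1] describes such learning by a state-space system along the iteration axis, whose input matrix is the data transfer matrix $P$. This system is controllable exactly when $P$ has full row rank. A suitable P-type law then gives robust $k$-stability, which bounds the error by the first differences of the disturbance. An extended state observer (ESO) gives robust $k$-superstability, which bounds it by the second differences.

The model-free design in [1, Theorem 7] uses a constructed matrix $\widetilde P_0$ in place of a nominal model. It still requires a spectral radius condition involving the true plant. Since controllability needs only full row rank, one may ask whether a linear law can dispense with that condition by cycling through a fixed list of gains. If so, how long must the list be, and is an observer needed?

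Unknown control directions are usually handled by nonlinear adaptation or switching [3], [4]. Shakouri, Heidema, and van Waarde [5] show that nonlinear dynamic feedback stabilizes every compact set of stabilizable systems, whereas linear time-invariant feedback may fail. Linear periodic controllers are known to tolerate much more uncertainty than time-invariant ones [6], [7]. Oscillating gains can also cancel an unknown sign through a second-order averaged term [8], [9]. Our P-type design uses this mechanism.

The closest learning scheme is the adjoint ILC of Bolder, Kleinendorst, and Oomen [10]. It measures a gradient by one experiment for each input-output pair, so it already suggests that a period of order $pm$ suffices. The cost of these experiments has motivated randomized alternatives [11], [12]. For general algorithms without access to the transpose, the known lower bounds on matrix-vector products are linear in the dimension [13]; see also [14]. To our knowledge, the following results have not been obtained before.

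1. We characterize the periodic P-type laws that work for every full-row-rank plant at all sufficiently small step sizes. Each must implicitly transpose the plant. This forces a period of at least $pm+1$, and we construct gains that attain the bound.

2. For $p\ge2$, we prove that no periodic P-type law, of any period, works for all full-row-rank plants within a given norm bound. We then construct an observer-based law of period $pm+1$ that is robustly $k$-superstable for all of them.

3. For laws formed from a stable periodic observer of any dimension and one or two integrators, we find the best order of the disturbance gain as the plant is scaled to zero. Attaining this order for every plant again requires a period of at least $pm+1$.

Section II formulates the problem. Section III treats P-type laws with small step sizes, and Section IV treats laws that use only a norm bound. Section V proves the lower bounds for observer-based laws. Section VI gives an application to ILC and two examples, and Section VII concludes.

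*Notations:* Norms are Euclidean or spectral. We write $\rho(\cdot)$ for the spectral radius, $(\cdot)^*$ for the conjugate transpose, $\mathrm i$ for the imaginary unit, and $\Delta f_k=f_{k+1}-f_k$. For $1\le p\le m$, let $\mathcal F$ be the set of full-row-rank matrices in $\mathbb R^{p\times m}$. The smallest singular value of $P\in\mathcal F$ is $\sigma(P)$.

## II. Problem Statement

### A. Data Transfer Plant

As in [1], consider

$$Y_k=PU_k+N_k,\qquad E_k=Y_d-Y_k,\qquad k\ge0. \tag{1}$$

Here $P\in\mathcal F$ is unknown, $N_k$ is a bounded disturbance, and $Y_d$ is the target. Set

$$\beta_{\Delta^rN}=\sup_{k\ge0}\|\Delta^rN_k\|,\qquad \beta^{ess}_{\Delta^rN}=\limsup_{k\to\infty}\|\Delta^rN_k\|.$$

**Definition 1** ([1, Definitions 1 and 2]). Suppose there are class $\mathcal K_\infty$ functions $\chi_1,\chi_2$ and a class $\mathcal{KL}$ function $\zeta$ such that, for all initial conditions and bounded disturbances,

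$$\|E_k\|\le\chi_1(\beta_{\Delta^rN})+\zeta(\beta_0,k),\qquad \limsup_{k\to\infty}\|E_k\|\le\chi_2(\beta^{ess}_{\Delta^rN}),$$

where $\beta_0$ bounds the initial data. The closed loop is called *robustly $k$-stable* if this holds with $r=1$, and *robustly $k$-superstable* if it holds with $r=2$.

### B. Universal Learning Problem

An *observer-based law of order $r\in\{1,2\}$ and period $n$* has the form

$$\xi_{k+1}=F_k\xi_k+L_kE_k,\qquad \Delta^rU_{k+1-r}=H_k\xi_k+K_kE_k. \tag{2}$$

Its coefficients are real and $n$-periodic. The observer has any finite dimension and is stable, meaning that $\rho(F_{n-1}\cdots F_0)<1$. For $r=2$, the initial data include $U_{-1}$. Taking $r=1$ and omitting the observer gives the *P-type law*

$$U_{k+1}=U_k+K_kE_k. \tag{3}$$

From (1) and (2),

$$\Delta^rE_{k+1-r}=-P(H_k\xi_k+K_kE_k)-\Delta^rN_{k+1-r}. \tag{4}$$

For $r=2$, we set $N_{-1}=2N_0-N_1$ and define $E_{-1}$ by (1). The closed-loop state is $(E_k,\xi_k)$ for $r=1$ and $(E_k,E_{k-1},\xi_k)$ for $r=2$. Let $M(P)$ be its transition matrix over the first period.

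**Lemma 1.** For $P\in\mathcal F$, a law of order $r$ satisfies Definition 1 with that $r$ if and only if $\rho(M(P))<1$.

*Proof.* Sufficiency follows from the variation of constants formula, with linear $\chi_1,\chi_2$. For necessity, take $N_k=0$. Then $E_k\to0$, and observer stability gives $\xi_k\to0$. The initial state is arbitrary because $P$ has full row rank. Hence $\rho(M(P))<1$. ∎

When these conditions hold, we say that the law *learns* $P$. Its *disturbance gain* $\gamma(P)$ is then the least constant such that

$$\limsup_{k\to\infty}\|E_k\|\le\gamma(P)\,\beta^{ess}_{\Delta^rN}$$

for every bounded disturbance.

Multiplying $H_k$ and $K_k$ by a step size $\varepsilon$ has the same effect on (4) as replacing $P$ by $\varepsilon P$. This leads to two notions of model-free learning.

**Definition 2.** A law is *low-gain universal* if, for each $P\in\mathcal F$, it learns $\varepsilon P$ for all sufficiently small $\varepsilon>0$. It is *tuning-free for the bound $\beta>0$* if it learns every $P\in\mathcal F$ with $\|P\|\le\beta$.

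The first notion leaves one scalar to be tuned, as in Davison's regulators [15]. The second uses only the bounded-plant assumption of [1], and it implies the first.

**Problem Statement.** Decide which of these properties the laws (2) and (3) can have, and find the periods required.

*Remark 1.* With the selection $\overline H=(\widetilde P_0K)^{-1}$, the ESO-based law of [1, Theorem 7] gives, in the notation of that paper,

$$\begin{aligned}\widehat E_{k+1}&=(I-L_1)\widehat E_k+(L_1-\widetilde P_0K)E_k,\\ \Delta^2U_{k-1}&=K\Delta E_{k-1}+K\overline HL_2(E_{k-1}-\widehat E_{k-1}).\end{aligned}$$

It therefore has the form (2) with $r=2$ and $n=1$ whenever $\rho(I-L_1)<1$, as in the example of [1].

## III. Shortest Period of P-Type Learning

### A. Stability Forces a Transpose

Throughout, $X\in\mathbb R^{p\times m}$, $a\in\mathbb R^p$, and $b\in\mathbb R^m$, unless complex values are specified. We first record a standard factorization.

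**Lemma 2.** A nonzero real polynomial matrix whose $2\times2$ minors vanish can be written as $\varphi\psi^{\mathrm T}$ with polynomial vectors $\varphi,\psi$. If its entries are homogeneous of a common degree for some integer weights on the variables, then $\varphi$ and $\psi$ are each homogeneous for those weights.

*Proof.* Divide a nonzero column by the greatest common divisor of its entries to obtain $\varphi$. Every column is a rational multiple of $\varphi$. By unique factorization, each multiplier is a polynomial. The last assertion holds because the factors of a nonzero homogeneous polynomial $\varphi_i\psi_j$ are homogeneous. ∎

The next lemma turns a stability requirement into a rank condition.

**Lemma 3.** Let $\Gamma:\mathbb R^{p\times m}\to\mathbb R^{m\times p}$ be polynomial, and let $X_0=ab^{\mathrm T}$ satisfy $b^{\mathrm T}\Gamma(X_0)a\ne0$. If $X\Gamma(X)$ has its spectrum in the closed right half-plane for all $X$ near $X_0$, then $\Gamma(X_0)$ has rank one.

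*Proof.* Put $h^{\mathrm T}=b^{\mathrm T}\Gamma(X_0)$. The matrix $X_0\Gamma(X_0)=ah^{\mathrm T}$ has the simple eigenvalue $h^{\mathrm T}a$, which continues to a real analytic eigenvalue $\lambda(X)$. The sum of the other eigenvalues is

$$\tau(X)=\operatorname{tr}(X\Gamma(X))-\lambda(X).$$

It is nonnegative near $X_0$ and zero at $X_0$, so its derivative vanishes there.

Let $\Pi=I-ah^{\mathrm T}/(h^{\mathrm T}a)$. The derivative formula for a simple eigenvalue and the identity $\Pi X_0=0$ give

$$0=d\tau=\operatorname{tr}\big(\Pi\,d(X\Gamma(X))\big)=\operatorname{tr}\big(dX\,\Gamma(X_0)\Pi\big).$$

Thus $\Gamma(X_0)\Pi=0$. Since $\Pi$ has rank $p-1$, the claim follows. ∎

The first step of the next proof is a version of the classical description of linear rank-one preservers [16].

**Lemma 4.** Let $\Phi:\mathbb R^{p\times m}\to\mathbb R^{m\times p}$ be linear. Suppose that $X\Phi(X)$ always has its spectrum in the closed right half-plane, and that $Q(X)=\operatorname{tr}(X\Phi(X))$ is not identically zero. Then

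$$\Phi(X)=AX^{\mathrm T}B \tag{5}$$

for some $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{p\times p}$.

*Proof.* The quadratic form $Q$ is positive semidefinite, so its zeros form a proper subspace. This subspace cannot contain all rank-one matrices. Hence $Q(ab^{\mathrm T})=b^{\mathrm T}\Phi(ab^{\mathrm T})a$ is nonzero on a dense open set. By Lemma 3, the $2\times2$ minors of $\Phi(ab^{\mathrm T})$ vanish identically.

Apply Lemma 2, grading separately in $a$ and in $b$. The bidegree $(1,1)$ can be split between the factors in four ways. Thus $\Phi$ has the form (5) or one of the following three forms, where $\eta$ is linear and $u,v$ are constant nonzero vectors.

*Case i): $\Phi(X)=u\,\eta(X)^{\mathrm T}$.* If $Xu=0$, then

$$0\le Q(X+tX')=t\,\eta(X)^{\mathrm T}X'u+O(t^2)$$

for every $X'$ and both signs of $t$. This forces $\eta(X)=0$. Therefore $\eta(X)=B^{\mathrm T}Xu$ for some $B$, and (5) holds with $A=uu^{\mathrm T}$.

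*Case ii): $\Phi(X)=\eta(X)v^{\mathrm T}$.* The same argument, applied when $X^{\mathrm T}v=0$, gives $\eta(X)=AX^{\mathrm T}v$. Thus (5) holds with $B=vv^{\mathrm T}$.

*Case iii): $\Phi(X)=CXD$ with $C,D\in\mathbb R^{m\times p}$.* If either factor has rank one, a previous case applies. Suppose both have rank at least two. Since $(b^{\mathrm T}Ca)(b^{\mathrm T}Da)\ge0$ for all $b$, the vectors $Ca$ and $Da$ are dependent for every $a$. Factor the matrix $[Ca\ \ Da]$ by Lemma 2. Its left factor cannot be constant, because $\operatorname{rank}C\ge2$. Its right factor is therefore constant, so $D=cC$ with $c\ne0$.

For a full-rank factorization $C=C_1C_2$, we obtain $Q(X)=c\operatorname{tr}((C_2XC_1)^2)$. Here $C_2XC_1$ is an arbitrary square matrix of size at least two. Hence $Q$ takes both signs, a contradiction. ∎

The following elementary count measures the cost of a transpose.

**Lemma 5.** Suppose $\sum_{k=1}^hC_kXD_k=AX^{\mathrm T}B$ for all $X$, with $C_k,D_k\in\mathbb C^{m\times p}$. Then $h\ge\operatorname{rank}A\cdot\operatorname{rank}B$. If $A$ and $B$ are nonsingular, the $D_k$ span $\mathbb C^{m\times p}$.

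*Proof.* Comparing coefficients gives $\sum_k(C_k)_{i\mu}(D_k)_{\nu j}=A_{i\nu}B_{\mu j}$. Equivalently,

$$\sum_{k=1}^h\operatorname{tr}(D_k^{\mathrm T}Z)\,C_k=AZB^{\mathrm T},\qquad Z\in\mathbb C^{m\times p}.$$

As linear maps of $Z$, the left side has rank at most $\dim\operatorname{span}\{D_k\}$, and the right side has rank $\operatorname{rank}A\cdot\operatorname{rank}B$. ∎

### B. Characterization of Universal Gains

For the P-type law,

$$M(X)=(I-XK_{n-1})\cdots(I-XK_0)=I-XG(X), \tag{6}$$

where $G(X)=\sum_{k=0}^{n-1}K_k(I-XK_{k-1})\cdots(I-XK_0)$. Let $S_k=K_0+\cdots+K_k$. If $S_{n-1}=0$, expansion gives

$$G(X)=\Phi(X)+O(\|X\|^2),\qquad \Phi(X)=\sum_{k=0}^{n-2}S_kXK_k. \tag{7}$$

**Theorem 1.** The P-type law (3) is low-gain universal if and only if $S_{n-1}=0$ and the map $\Phi$ in (7) has the form (5) with nonsingular $A$ and $B$. In that case the gains span $\mathbb R^{m\times p}$, and the step size can be chosen uniformly on every compact subset of $\mathcal F$.

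*Proof.* If complex numbers $c_k$ have zero sum and partial sums $s_k$, then summing $|s_{k-1}|^2=|s_k-c_k|^2$ gives $\operatorname{Re}\sum_k\bar s_kc_k=\frac12\sum_k|c_k|^2$. Extend $\Phi$ complex-linearly. Whenever $S_{n-1}=0$, we therefore have

$$\operatorname{Re}\big[u^*\Phi(\bar yu^{\mathrm T})y\big]=\frac12\sum_{k=0}^{n-1}|u^{\mathrm T}K_ky|^2,\qquad u\in\mathbb C^m,\ y\in\mathbb C^p. \tag{8}$$

Under (5), the left side equals $\operatorname{Re}[(u^*Au)(y^*By)]$.

*Necessity:* We have

$$\det M(\varepsilon P)=1-\varepsilon\operatorname{tr}(PS_{n-1})+O(\varepsilon^2).$$

This is less than one for small $\varepsilon>0$, both for $P$ and for $-P$. Thus $\operatorname{tr}(PS_{n-1})=0$ on $\mathcal F$, and $S_{n-1}=0$.

Next, $\varepsilon^{-2}(I-M(\varepsilon P))\to P\Phi(P)$. The limit has its spectrum in the closed right half-plane. Since $\mathcal F$ is dense, the same holds for every $X\Phi(X)$. The gains are not all zero, so (8) with real vectors shows that $Q\not\equiv0$. Lemma 4 now gives (5).

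If $Ab=0$ for some $b\ne0$, then (8) gives $b^{\mathrm T}K_k=0$ for all $k$. For any $P\in\mathcal F$ with first row $b^{\mathrm T}$, the matrix $M(\varepsilon P)$ then has eigenvalue one. If $Ba=0$ for some $a\ne0$, then (8) gives $K_ka=0$ for all $k$, so $M(\varepsilon P)a=a$. Both contradict universality. Hence $A$ and $B$ are nonsingular, and the gains span by Lemma 5.

*Sufficiency:* By Lemma 5, the right side of (8) is positive for all nonzero $u,y$. Let $P\in\mathcal F$ and $PAP^{\mathrm T}By=\lambda y$ with $y\ne0$. Put $u=P^{\mathrm T}By\ne0$. Multiplying the eigenvalue equation by $(By)^*$ gives $u^*Au=\lambda\,\overline{y^*By}$. Hence

$$|y^*By|^2\operatorname{Re}\lambda=\operatorname{Re}[(u^*Au)(y^*By)]>0.$$

As $P$ ranges over a compact subset of $\mathcal F$, the eigenvalues $\mu$ of $\varepsilon^{-2}(I-M(\varepsilon P))$ therefore lie in a fixed compact subset of the open right half-plane for small $\varepsilon$. Consequently $|1-\varepsilon^2\mu|<1$ for all sufficiently small $\varepsilon>0$, uniformly in $P$. ∎

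### C. Gains of Shortest Period

**Theorem 2.** The shortest period of a low-gain universal P-type law is $pm+1$.

*Proof.* The sum in (7) has $n-1$ terms, so Theorem 1 and Lemma 5 give $n\ge pm+1$.

For the construction, let $n=pm+1$ and $\omega=e^{2\pi\mathrm i/n}$. With $e_\mu$ denoting the coordinate vectors, set

$$u_\mu=\tfrac12\big[(1+\mathrm i)e_\mu+(1-\mathrm i)e_{m+1-\mu}\big],\qquad 1\le\mu\le m.$$

These vectors form an orthonormal basis of $\mathbb C^m$ with $\bar u_\mu=u_{m+1-\mu}$. Define $v_1,\dots,v_p\in\mathbb C^p$ in the same way. Write each $\ell\in\{1,\dots,pm\}$ as $\ell=(\mu-1)p+\nu$ with $1\le\nu\le p$, and take

$$Z_\ell=\sqrt{\frac2n\sin\frac{\pi\ell}n}\;u_\mu v_\nu^{\mathrm T},\qquad K_k=\sum_{\ell=1}^{n-1}\omega^{k\ell}Z_\ell. \tag{9}$$

The index $n-\ell$ corresponds to $(m+1-\mu,\,p+1-\nu)$, so $Z_{n-\ell}=\bar Z_\ell$. The gains are therefore real, and their sum is zero.

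Up to a matrix independent of $k$, we have $S_k=\sum_\ell\omega^{k\ell}Z_\ell/(1-\omega^{-\ell})$. Summing $S_kXK_k$ over a full period gives

$$\Phi(X)=n\sum_{\ell=1}^{n-1}\frac{Z_\ell X\bar Z_\ell}{1-\omega^{-\ell}}=\sum_{\mu,\nu}e^{\mathrm i(\pi\ell/n-\pi/2)}\,u_\mu u_\mu^*X^{\mathrm T}v_\nu v_\nu^*.$$

Because $n=pm+1$, the phase separates:

$$\frac{\pi\ell}n-\frac\pi2=\alpha_\mu+\alpha'_\nu,\qquad \alpha_\mu=\frac{\pi p}n\Big(\mu-\frac{m+1}2\Big),\quad \alpha'_\nu=\frac\pi n\Big(\nu-\frac{p+1}2\Big).$$

Thus (5) holds with

$$A=\sum_\mu e^{\mathrm i\alpha_\mu}u_\mu u_\mu^*,\qquad B=\sum_\nu e^{\mathrm i\alpha'_\nu}v_\nu v_\nu^*.$$

Both matrices are unitary. They are real because reversing the index conjugates each term. Theorem 1 applies. ∎

## IV. Design From a Norm Bound Alone

### A. Limitation of P-Type Learning

The step size in Theorem 1 is uniform on compact subsets of $\mathcal F$, so choosing it also involves a lower bound on $\sigma(P)$. With more than one output, no choice of periodic gains makes an upper bound on $\|P\|$ sufficient.

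**Theorem 3.** Fix $\beta>0$. A periodic P-type law that is tuning-free for the bound $\beta$ exists if and only if $p=1$.

*Proof.* For $p=1$, scale (9) so that $\beta\|K_k\|<1$. If $0<\|P\|\le\beta$, the numbers $1-PK_k$ are positive, have mean one, and are not all equal. Their product lies in $(0,1)$ by the arithmetic-geometric mean inequality.

Now let $m\ge p\ge2$, and suppose that a tuning-free law exists. It is low-gain universal, so Theorem 1 applies. We reach a contradiction in three steps.

*Step i):* Put $c_k=b^{\mathrm T}K_ka$. Applying (6) to $a$ with $X=ab^{\mathrm T}$ gives the polynomial identity

$$b^{\mathrm T}G(ab^{\mathrm T})a=1-\prod_{k=0}^{n-1}(1-c_k).$$

This polynomial is nonzero. By continuity, $\rho(M(X))\le1$ whenever $\|X\|\le\beta$, so $XG(X)$ has its spectrum in the closed right half-plane there. By Lemma 3, $G(ab^{\mathrm T})$ has rank one on a nonempty open set. Its $2\times2$ minors thus vanish identically, and Lemma 2 gives $G(ab^{\mathrm T})=\varphi\psi^{\mathrm T}$. With $f(a,b)=b^{\mathrm T}\varphi(a,b)$,

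$$f(a,b)\,\psi(a,b)^{\mathrm T}a=1-\prod_{k=0}^{n-1}(1-b^{\mathrm T}K_ka). \tag{10}$$

This identity also holds for complex $a,b$.

*Step ii):* Let $\varphi_0,\psi_0$ be the parts of $\varphi,\psi$ of lowest total degree. By (5) and (7),

$$(A^{-1}\varphi_0)(B^{-\mathrm T}\psi_0)^{\mathrm T}=ba^{\mathrm T}.$$

The $i$th entry of $A^{-1}\varphi_0$ divides both $b_ia_1$ and $b_ia_2$, so it divides $b_i$. Likewise, the $j$th entry of $B^{-\mathrm T}\psi_0$ divides $a_j$. It follows that $\varphi_0$ is a nonzero constant multiple of $Ab$.

Give the entries of $b$ weight $1$ and those of $a$ weight $-1$. Then $G(ab^{\mathrm T})$ has weight zero. By Lemma 2, $\varphi$ is homogeneous, and its weight is that of $Ab$. Therefore

$$f(a/t,\,tb)=t^2f(a,b),\qquad t\ne0. \tag{11}$$

*Step iii):* Fix nonzero real $a,b$. By (10), the polynomial $f(\cdot,b)$ has no zero on any nonempty set

$$\{x\in\mathbb C^p: b^{\mathrm T}K_kx=1\}.$$

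It is therefore a nonzero constant on each of these complex affine hyperplanes. Their normals $K_k^{\mathrm T}b$ span $\mathbb R^p$, so two of the hyperplanes are not parallel. Those two intersect, and every other one meets at least one of them. Hence $f(\cdot,b)$ has a single value $g\ne0$ on their union.

In the same way, $f(a,\cdot)$ has a single value $h\ne0$ on the union of the sets $\{y\in\mathbb C^m:y^{\mathrm T}K_ka=1\}$. For every $k$ with $c_k\ne0$, equation (11) gives

$$g=f(a/c_k,\,b)=c_k^2\,f(a,\,b/c_k)=c_k^2h.$$

Thus all nonzero $c_k$ have the same square. However, two of the gains, say $K_k$ and $K_l$, are linearly independent. The polynomial $c_kc_l(c_k-c_l)(c_k+c_l)$ is then nonzero for some $a,b$, a contradiction. ∎

*Remark 2.* Since $\beta$ is arbitrary, every periodic P-type law with $p\ge2$ fails on full-row-rank plants of arbitrarily small norm.

### B. Observer-Based Design

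Let $n=pm+1$. Let $J_1,\dots,J_{pm}$ be the $m\times p$ matrices with one entry equal to one and all others zero, and set $J_0=0$. We use the identity behind adjoint ILC [10], [11]:

$$\sum_{\ell=1}^{pm}J_\ell XJ_\ell=X^{\mathrm T}. \tag{12}$$

Write $\overline E_j=E_{jn}$ for the first error of period $j$, and set

$$\theta_\ell=\frac{(r-1)\ell}{n},\qquad q_j=\begin{cases}\overline E_j,&r=1,\\ \frac13\overline E_j-\frac14\overline E_{j-1},&r=2.\end{cases}$$

For $0\le\ell<n$, apply

$$\begin{aligned}U_{jn+\ell}&=V_j+\theta_\ell\Delta V_j+\beta^{-1}J_\ell q_j,\\ \widehat E_{j,\ell}&=\overline E_j+\theta_\ell\Delta\overline E_j,\\ \Delta^rV_j&=\beta^{-1}\sum_{\ell=1}^{pm}J_\ell\big(\widehat E_{j,\ell}-E_{jn+\ell}\big).\end{aligned} \tag{13}$$

The differences in (13) act on $j$. The initial values $V_0,\dots,V_{r-1}$ and $\overline E_{-1}$ are arbitrary.

The quantity $\widehat E_{j,\ell}$ estimates the error that would have occurred without the probe $\beta^{-1}J_\ell q_j$. For $r=1$, the law is essentially the gradient scheme of [10]. For $r=2$, the estimate also accounts for the drift of the error, in the spirit of the extended state in [1].

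**Theorem 4.** For $r\in\{1,2\}$, the law (13) is an observer-based law of order $r$ and period $pm+1$, and it is tuning-free for the bound $\beta$. There is a constant $c$ depending only on $p,m$ such that

$$\gamma(P)\le c\left(\frac{\beta}{\sigma(P)}\right)^{r+1},\qquad P\in\mathcal F,\ \|P\|\le\beta. \tag{14}$$

In particular, the law with $r=2$ is robustly $k$-superstable for all these plants.

*Proof.* *Step i):* For $r=1$, the value $V_{j+1}$ is available after the last measurement of period $j$. For $r=2$, it is available after $\overline E_j$ is measured and is first needed at iteration $jn+1$. The same is true of $q_j$ for both orders. Thus each input uses only earlier errors.

The $r$th difference along iterations of the sequence $V_j+\theta_\ell\Delta V_j$ vanishes except once per period, where it is a fixed multiple of one value of $\Delta^rV$. Hence $\Delta^rU_{k+1-r}$ is a periodic linear function of $E_k,\dots,E_{k-2n}$. This has the form (2), with a shift register as the observer. For arbitrary initial register contents, (13) holds from period $j=2$ onward with $V_j=U_{jn}$.

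*Step ii):* Substitution into (1) gives

$$\widehat E_{j,\ell}-E_{jn+\ell}=\beta^{-1}PJ_\ell q_j+\widetilde N_{j,\ell}, \tag{15}$$

where $\widetilde N_{j,\ell}=N_{jn+\ell}-N_{jn}-\theta_\ell(N_{(j+1)n}-N_{jn})$. This expression vanishes when $N_k$ is a polynomial in $k$ of degree less than $r$. It is therefore a fixed linear combination of the $\Delta^rN_k$ in the same window. The same holds for the $r$th difference of $j\mapsto N_{jn}$.

Since $\overline E_j=Y_d-PV_j-N_{jn}$, equations (12), (13), and (15) yield

$$\Delta^r\overline E_j=-\beta^{-2}PP^{\mathrm T}q_j+w_j,\qquad \|w_j\|\le c_1\max_{jn\le k<(j+2)n}\|\Delta^rN_k\|, \tag{16}$$

where $c_1$ depends only on $p,m$.

*Step iii):* Orthogonally diagonalize $\beta^{-2}PP^{\mathrm T}$. Its eigenvalues $\lambda$ lie in $[\sigma(P)^2/\beta^2,1]$. For $r=1$, each scalar mode of (16) has pole $1-\lambda$, and its impulse response has absolute sum $1/\lambda$.

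For $r=2$, the characteristic polynomial of a mode is

$$z(z-1)^2+\lambda\Big(\frac z3-\frac14\Big).$$

It is negative at $0$ and positive at $1/3$. Thus it has a root $t\in(0,1/3)$, and $\lambda=12t(1-t)^2/(3-4t)$. The other two roots have sum $2-t$ and product

$$\frac{\lambda}{4t}=1-\frac{t(2-3t)}{3-4t}\le1-\frac{3t}5.$$

In particular, $t>\lambda/4$. Moreover,

$$\frac\lambda{4t}-\Big(1-\frac t2\Big)^2=t\Big(\frac{1-t}{3-4t}-\frac t4\Big)\ge\frac t4.$$

These two roots are therefore a conjugate pair $z,\bar z$ with $\operatorname{Im}z\ge\sqrt t/2$ and $1-|z|\ge3t/10$. Up to a shift, the impulse response is the convolution of $t^j$ and $\operatorname{Im}(z^j)/\operatorname{Im}z$. Its absolute sum is at most

$$\frac1{(1-t)(1-|z|)\operatorname{Im}z}\le10\,t^{-3/2}\le80\,\lambda^{-3/2}.$$

For both orders, (16) is thus exponentially stable, and the sampled errors satisfy the bound in (14). Equation (15) transfers both conclusions to all iterations. ∎

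*Remark 3.* Definition 1 concerns the tracking error. If $m=p$, then (1) shows that the inputs are bounded as well. If $m>p$, a persistent disturbance may cause the input to drift in $\ker P$, and we do not claim input boundedness.

## V. Limits of Observer-Based Learning

We now show that a larger stable observer cannot improve the exponent in (14), nor attain it with a shorter period.

**Theorem 5.** Let (2) be a low-gain universal law of order $r\in\{1,2\}$ and period $n$, with a stable observer of any finite dimension.

1. For every $P\in\mathcal F$, we have $\liminf_{\varepsilon\downarrow0}\varepsilon^{r+1}\gamma(\varepsilon P)>0$.
2. If $n\le pm$, then $\varepsilon^{r+1}\gamma(\varepsilon P)\to\infty$ as $\varepsilon\downarrow0$ for some $P\in\mathcal F$. If $n\le p^2$, this holds for every $P\in\mathcal F$.

Consequently, the shortest period of a tuning-free law (2) that satisfies (14) for some constant $c$ is exactly $pm+1$.

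*Proof.* *Step i): Reduction to a $p\times p$ matrix.* Take a plant $X$ and a disturbance $N_k=e^{sk}w$. We seek solutions of the error system of the form

$$E_k=e^{sk}\sum_{\ell=0}^{n-1}\omega^{k\ell}x_\ell,\qquad \omega=e^{2\pi\mathrm i/n},$$

with $e^{-sk}\xi_k$ periodic. For $s$ near zero, $e^{ns}$ is not an eigenvalue of $F_{n-1}\cdots F_0$. The observer equation then determines $\xi_k$ uniquely, and

$$H_k\xi_k+K_kE_k=e^{sk}\sum_{\ell,j}\omega^{k\ell}C_{\ell j}(s)x_j$$

with analytic $m\times p$ matrices $C_{\ell j}(s)$ that do not depend on $X$.

Put $d(s)=e^{(1-r)s}(e^s-1)^r$ and $d_\ell(s)=d(s+2\pi\mathrm i\ell/n)$. Equation (4) becomes

$$d_\ell(s)x_\ell+X\sum_jC_{\ell j}(s)x_j=\begin{cases}-d(s)w,&\ell=0,\\0,&\ell\ne0.\end{cases}$$

For $\ell\ne0$, we have $d_\ell(0)\ne0$. For small $(s,X)$ we can therefore eliminate $x_1,\dots,x_{n-1}$. This leaves $R(s,X)x_0=-d(s)w$, where $R$ is analytic and

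$$\begin{aligned}R(s,X)&=d(s)I+XC_{00}(s)+X\Phi_s(X)+O(\|X\|^3),\\ \Phi_s(X)&=-\sum_{\ell=1}^{n-1}\frac{C_{0\ell}(s)\,X\,C_{\ell0}(s)}{d_\ell(s)}.\end{aligned} \tag{17}$$

Conjugation exchanges the harmonics $\ell$ and $n-\ell$, so $R$ and $\Phi_s$ are real for real arguments. A zero of $\det R(\cdot,X)$ gives a nonzero undisturbed solution. It must have negative real part if the law learns $X$.

*Step ii): Location of the zeros.* Fix $P\in\mathcal F$. Since $-P\in\mathcal F$, the law learns $\varepsilon P$ for all small real $\varepsilon\ne0$. We have $\det R(s,0)=d(s)^p$, so the Weierstrass preparation theorem gives

$$\det R(s,\varepsilon P)=g(s,\varepsilon)W(s,\varepsilon),\qquad W(s,\varepsilon)=\prod_{j=1}^{rp}(s-s_j(\varepsilon)).$$

Here $g$ is analytic and nonzero near the origin, the coefficients of $W$ are analytic in $\varepsilon$, and $W(s,0)=s^{rp}$.

For small real $\varepsilon\ne0$, the polynomial $W$ is real and Hurwitz, so its coefficients are positive. Each nonleading coefficient thus has a local minimum of zero at $\varepsilon=0$ and is $O(\varepsilon^2)$. The coefficient $-\sum_js_j$ then gives

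$$0<-\operatorname{Re}s_j\le c\,\varepsilon^2. \tag{18}$$

Constants in this proof may depend on the law and on $P$.

Also, $\partial_\varepsilon W(s,0)=0$. Differentiating the factorization at $\varepsilon=0$ gives

$$d(s)^{p-1}\operatorname{tr}(PC_{00}(s))=s^{rp}\,\partial_\varepsilon g(s,0).$$

This holds for every $P\in\mathcal F$, so $C_{00}(s)=O(s^r)$. We may therefore write

$$R(s,\varepsilon P)=s^rR_1(s,\varepsilon)+\varepsilon^2R_2(s,\varepsilon), \tag{19}$$

with analytic $R_1,R_2$ satisfying $R_1(0,0)=I$ and $R_2(0,0)=P\Phi_0(P)$.

As $\varepsilon\downarrow0$, the matrix $\varepsilon^{-2}R(\varepsilon^{2/r}z,\varepsilon P)$ converges locally uniformly to $z^rI+P\Phi_0(P)$. By Hurwitz's theorem, the $rp$ numbers $s_j/\varepsilon^{2/r}$ converge, as a multiset, to the zeros of

$$\det\big(z^rI+P\Phi_0(P)\big). \tag{20}$$

For $r=1$, these zeros lie in the closed left half-plane. For $r=2$, they lie on the imaginary axis by (18). In both cases $P\Phi_0(P)$ has its spectrum in the closed right half-plane. By density, so does every $X\Phi_0(X)$.

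*Step iii): The disturbance gain.* Let $s\ne0$ be small and imaginary. Then $N_k=e^{sk}w$ is bounded, and $\|\Delta^rN_k\|=|d(s)|\|w\|$. The solution in Step i) is the steady-state response. Since $x_0$ is the mean of $e^{-sk}E_k$ over a period, we have $\|x_0\|\le\limsup\|E_k\|$. Separating real and imaginary parts gives

$$\|R(s,\varepsilon P)^{-1}\|\le2\gamma(\varepsilon P).$$

By continuity, this also holds at $s=0$.

Take $s=\mathrm i\operatorname{Im}s_j$. The matrix $R(s_j,\varepsilon P)$ is singular, and (19) gives $\partial_sR=O(|s|^{r-1}+\varepsilon^2)$. Bounding the smallest singular value of $R(s,\varepsilon P)$ by its distance from this singular matrix, we obtain

$$\frac1{\gamma(\varepsilon P)}\le c\,|\operatorname{Re}s_j|\,\big(|s_j|^{r-1}+\varepsilon^2\big),\qquad 1\le j\le rp. \tag{21}$$

By (18) and $s_j=O(\varepsilon^{2/r})$, the right side is $O(\varepsilon^{r+1})$. This proves the first assertion.

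*Step iv): The period.* Suppose that $\varepsilon^{r+1}\gamma(\varepsilon P)$ is bounded along some sequence $\varepsilon\downarrow0$. For $r=1$, (21) gives $|\operatorname{Re}s_j|\ge c'\varepsilon^2$ along that sequence, for every $j$ and some $c'>0$. For $r=2$, (18) and (21) give $|s_j|\ge c'\varepsilon$. In either case, (20) shows that all eigenvalues of $P\Phi_0(P)$ have positive real part.

Lemma 4 therefore gives $\Phi_0(X)=AX^{\mathrm T}B$. Since $PAP^{\mathrm T}B$ is nonsingular, we have $\operatorname{rank}B=p$ and $\operatorname{rank}A\ge p$. The sum in (17) has $n-1$ terms, so Lemma 5 gives $n\ge p^2+1$.

If the boundedness assumption holds for every $P\in\mathcal F$, then $A$ is nonsingular. Otherwise, taking a null vector of $A$ as the first row of $P$ would make $PAP^{\mathrm T}$ singular. Lemma 5 then gives $n\ge pm+1$. This proves the second assertion, and the final statement follows from Theorem 4. ∎

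*Remark 4.* For $n=1$, we have exactly $R=d(s)I+XC_{00}(s)$. Step ii) would give $R(0,X)=0$, contradicting stability. Thus no time-invariant law (2), including the ESO-based law in Remark 1, is low-gain universal.

## VI. Applications and Verifications

### A. Applications to ILC

Consider

$$x_k(t+1)=A_sx_k(t)+B_su_k(t)+w_k(t),\qquad y_k(t)=C_sx_k(t)+v_k(t),$$

with $n_i$ inputs, $n_o$ outputs, and trial length $T$. Assume that $C_sB_s$ has full row rank and that the disturbances and initial states are bounded. Stacking $u_k(0),\dots,u_k(T-1)$ and $y_k(1),\dots,y_k(T)$ gives (1). The matrix $P$ is block lower triangular with diagonal blocks $C_sB_s$.

A law for $n_o\times n_i$ plants is applied *pointwise* by running one copy for each $t$. That copy reads the error at time $t+1$ and produces $u_k(t)$.

**Corollary 1.** A pointwise law learns the lifted plant if and only if the underlying law learns $C_sB_s$. Hence, for the class of systems above and every trial length $T$, the following hold.

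1. The shortest period of a low-gain universal pointwise P-type law is $n_in_o+1$.
2. If $n_o\ge2$, no periodic pointwise P-type law learns all systems with $\|C_sB_s\|\le\beta$.
3. The pointwise law (13) with $r=2$ has period $n_in_o+1$ and is robustly $k$-superstable for all systems with $\|C_sB_s\|\le\beta$.

*Proof.* Order the closed-loop states by $t$. The transition matrix over one period is block lower triangular with diagonal blocks $M(C_sB_s)$. Every full-row-rank $n_o\times n_i$ matrix occurs as $C_sB_s$. Apply Lemma 1 and Theorems 2–4. ∎

No knowledge of $A_s$ is needed, although the disturbance gain may depend on the system matrices and on $T$.

### B. Examples

Let $p=m=2$, and let $\Theta(\alpha)$ denote rotation through the angle $\alpha$. Formula (9) gives the five gains

$$K_k=\sqrt{\tfrac25\sin\tfrac\pi5}\;\Theta\!\left(\tfrac{2\pi k}5\right)\begin{bmatrix}0&1\\1&0\end{bmatrix}+\sqrt{\tfrac25\sin\tfrac{2\pi}5}\;\Theta\!\left(\tfrac{4\pi k}5\right),\qquad k=0,\dots,4.$$

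Here $\Phi(X)=\Theta(-\pi/5)X^{\mathrm T}\Theta(-\pi/10)$. These gains learn every nonsingular $2\times2$ plant at all sufficiently small step sizes. No cycle of four or fewer gains does so.

To illustrate Theorem 3, list $J_1,\dots,J_4$ row by row and use the cycle $J_1,-J_1,\dots,J_4,-J_4$. By (12), it has $\Phi(X)=X^{\mathrm T}$ and is low-gain universal. Direct multiplication gives

$$\det(I-M(X))=\det X\,\big[x_{11}x_{22}(1-x_{21}^2)-x_{12}x_{21}(1-x_{22}^2)\big].$$

For $P=\begin{bmatrix}1&2+\delta\\1&2\end{bmatrix}$, this becomes

$$\det(I-M(\varepsilon P))=-\varepsilon^4\delta\,(6\varepsilon^2-\delta+4\delta\varepsilon^2).$$

If $0<\delta\le6\varepsilon^2$, the determinant is negative, so $M(\varepsilon P)$ has a real eigenvalue greater than one. Thus no positive step size works for all $\delta\in(0,1]$, although these plants are nonsingular and uniformly bounded.

## VII. Conclusions

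Periodic gains allow one linear law to learn every full-row-rank plant once the step size is small enough. For P-type laws, this happens exactly when the gains sum to zero and their second-order term transposes the plant up to nonsingular factors. The shortest such cycle has length $pm+1$. With at least two outputs and only a norm bound available, a periodic law needs memory beyond the P-type update. An observer then provides robust $k$-superstability at the same period.

For observer-based laws, we have proved minimality of the period only among laws whose disturbance gain has the optimal order. We have not determined whether a shorter period is possible with a worse gain, or when the gains are redesigned for each compact set of plants.

## References

[1] D. Meng, "Control analysis and synthesis of data-driven learning: A Kalman state-space approach," arXiv:2012.05643, 2020.

[2] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Syst. Mag.*, vol. 26, no. 3, pp. 96–114, 2006.

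[3] B. Mårtensson, "The unmixing problem," *IMA J. Math. Control Inf.*, vol. 8, pp. 367–377, 1991.

[4] W. Yan and M. Sun, "Adaptive iterative learning control of discrete-time varying systems with unknown control direction," *Int. J. Adapt. Control Signal Process.*, vol. 27, 2013.

[5] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[6] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, pp. 1088–1096, 1985.

[7] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, no. 5, pp. 743–757, 2003.

[8] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, pp. 395–406, 2004.

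[9] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, no. 5, pp. 1107–1122, 2013.

[10] J. Bolder, S. Kleinendorst, and T. Oomen, "Data-driven multivariable ILC: Enhanced performance by eliminating L and Q filters," *Int. J. Robust Nonlinear Control*, vol. 28, no. 12, pp. 3728–3751, 2018.

[11] L. Aarnoudse and T. Oomen, "Conjugate gradient MIMO iterative learning control using data-driven stochastic gradients," arXiv:2111.08445, 2021.

[12] D. A. Lorenz, F. Schneppe, and L. Tondji, "Linearly convergent adjoint free solution of least squares problems by random descent," arXiv:2306.01946, 2023.

[13] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[14] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

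[15] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, no. 1, pp. 35–47, 1976.

[16] M. Marcus and B. N. Moyls, "Transformations on tensor product spaces," *Pacific J. Math.*, vol. 9, pp. 1215–1221, 1959.
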